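# Near-Optimal Quantum and Classical Algorithms for Zero-Sum Games of Bounded Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ji, Li, and Wang find an $\varepsilon$-approximate Nash equilibrium of an $m\times n$ zero-sum game with operator norm at most $1$ in quantum time $\widetilde O(\sqrt{m+n}/\varepsilon^{2.5})$. We ask how hard these games really are. Let $m\ge n$. For $\varepsilon\ge 2/\sqrt n$, they can be solved without any query. For $1/n\le\varepsilon\le 1/(8\sqrt n)$, we show that the quantum complexity is $\widetilde\Theta(\sqrt{m+n}/\varepsilon)$ and the classical complexity is $\widetilde\Theta((m+n)/\varepsilon)$, in both time and queries. The upper bounds only require rows and columns of Euclidean norm at most $1$. They come from an optimistic method that refreshes one coordinate per step and learns its own step sizes.

## 1. Introduction

Solving a two-player zero-sum game is a basic task in optimization and learning. It is also a task with a provable quantum speedup under a standard input model and with classical output.

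**Zero-Sum Games.** In the game $\mathbf A\in\mathbb R^{m\times n}$, the row player chooses a distribution $x$ to minimize $x^\intercal\mathbf Ay$, and the column player chooses a distribution $y$ to maximize it. The pair is an *$\varepsilon$-approximate Nash equilibrium* if
$$\operatorname{gap}(x,y):=\max_j(\mathbf A^\intercal x)_j-\min_i(\mathbf Ay)_i\le\varepsilon .$$

**The Operator-Norm Assumption.** Most algorithms for this problem assume $|A_{i,j}|\le1$. The optimistic quantum algorithm of [GJLW23] assumes instead that $\|\mathbf A\|\le1$. Any matrix can be rescaled to satisfy this, but rescaling also changes $\varepsilon$, so the assumption is stronger, as noted in [SJLM26]. The complexity of this smaller class of games does not seem to have been studied.

We call a matrix *normalized* if each of its rows and columns has Euclidean norm at most $1$. Every matrix with $\|\mathbf A\|\le1$ is normalized.

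**Earlier Algorithms.** The sampling algorithm of [GK95] received quantum speedups through Gibbs sampling in [vAG19, BGJ+23]. Recently, [SJLM26] used quantum mean estimation to improve the dependence on $\varepsilon$, at the price of a linear dependence on the dimension. Row and column norms were exploited by the classical coordinate methods of [CJST20], which first read the whole matrix to build sampling structures. Table 1 lists these bounds.

**Table 1.** Algorithms for $\varepsilon$-approximate Nash equilibria when $\varepsilon\ge1/(m+n)$, up to polylogarithmic factors.

| Approach | Type | Assumption | Time |
|---|---|---|---|
| [GK95] | Classical | bounded entries | $(m+n)/\varepsilon^2$ |
| [CJST20] | Classical | normalized | $mn+\min\{1/\varepsilon^2,\sqrt{mn}/\varepsilon\}$ |
| This paper | Classical | normalized | $(m+n)/\varepsilon$ |
| [vAG19] | Quantum | bounded entries | $\sqrt{m+n}/\varepsilon^3$ |
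| [BGJ+23] | Quantum | bounded entries | $\sqrt{m+n}/\varepsilon^{2.5}$ |
| [GJLW23] | Quantum | $\lVert\mathbf A\rVert\le1$ | $\sqrt{m+n}/\varepsilon^{2.5}$ |
| [SJLM26] | Quantum | bounded entries | $(m+n)/\varepsilon^{4/3}$ (queries) |
| This paper | Quantum | normalized | $\sqrt{m+n}/\varepsilon$ |

### 1.1. Main Result

We answer the following question: *What is the cost of solving a zero-sum game of operator norm at most $1$, and how much of the quantum speedup survives on such games?*

**Theorem 1.1 (Solving normalized games).** *Let $\mathbf A\in\mathbb R^{m\times n}$ be normalized and $\varepsilon\in(0,1]$. With high probability, an $\varepsilon$-approximate Nash equilibrium can be found*

1. *in quantum time $\widetilde O(\sqrt{m+n}/\varepsilon+1/\varepsilon^{1.5})$;*
2. *in classical time $\widetilde O((m+n)/\varepsilon)$.*

The first quantum term dominates when $\varepsilon\ge1/(m+n)$, which is the range treated in [GJLW23]. The input model is also the same: entries of $\mathbf A$ are queried, coherently in the quantum case. Each output strategy is a list of $\widetilde O(1/\varepsilon)$ weighted actions, possibly mixed with the uniform distribution.

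If the rows and columns have norm at most $L$, the theorem holds with $\varepsilon/L$ in place of $\varepsilon$. For example, we may take $L=\sqrt s$ when each row and column has at most $s$ nonzero entries in $[-1,1]$, even if their positions are unknown.

The theorem also removes the factor $T^{1.5}$ from the per-round cost $\widetilde O(T^{1.5}\sqrt{m+n})$ in [GJLW23]. As in that work, the algorithm controls both players.

**Corollary 1.2 (Constant regret).** *For $\|\mathbf A\|\le1$ and $T\le m+n$, a quantum algorithm plays $T$ rounds with total regret $O(1)$ with high probability, using time $\widetilde O(\sqrt{m+n})$ per round.*

**Lower Bounds.** By Cauchy–Schwarz, the two uniform strategies have gap at most $1/\sqrt m+1/\sqrt n$ in every normalized game. So no query is needed above this threshold. A constant factor below it, Theorem 1.1 is already tight.

**Theorem 1.3 (Lower bounds).** *Let $m\ge n$, let $n$ exceed an absolute constant, and let $\varepsilon\le1/(8\sqrt n)$. Finding an $\varepsilon$-approximate Nash equilibrium with probability $2/3$, under the promise $\|\mathbf A\|\le1$, requires $\Omega(\sqrt m\min\{n,1/\varepsilon\})$ quantum queries and $\Omega(m\min\{n,1/\varepsilon\})$ classical queries.*

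For square games, the problem is thus nontrivial only when $\varepsilon<2/\sqrt n$. There the earlier classical bounds in Table 1 are $\Omega(n^2)$. Since $n/\varepsilon<2\sqrt n/\varepsilon^2$, our *classical* algorithm improves on every earlier *quantum* bound in the table. Our quantum algorithm gains a further factor $\sqrt n$, which is the true speedup for $1/n\le\varepsilon\le1/(8\sqrt n)$.

### 1.2. Our Techniques

The algorithm of [GJLW23] runs for $T\approx1/\varepsilon$ rounds and draws $T$ Gibbs samples in each. We keep the number of rounds, but sample only one action per round.

**Asynchronous Optimistic Updates.** Each action is played at a rate that stays fixed until the action is sampled. We then recompute the rate and add an extrapolation term, scaled by the inverse sampling probability. Such extrapolation is known from stochastic primal-dual coordinate methods [ZX17, CERS18]. Those methods fix their step sizes in advance, whereas the right step sizes here depend on the unknown equilibrium.

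**Learning the Step Sizes.** When the constraint belonging to an action becomes too violated, we double its step size, in the spirit of Clarkson's reweighting [Cla95]. We also *forgive* a constant amount of the violation. Forgiveness lowers our potential by more than doubling raises it. Consequently, step sizes never decrease, and yet their sum stays logarithmic. Each action is forgiven only logarithmically often, so the added error is small.

**Estimation with a Known Error Law.** An action sampled with probability $p_j$ is refreshed about $Tp_j$ times. Each time we estimate only the change in its payoff, and noise of order $(Tp_j)^{-1/2}$ is tolerable. With quantum mean estimation, these refreshes cost roughly $\sigma_jT^{1.5}\sqrt{p_j}$, where $\sigma_j^2$ is a second moment of row $j$. Normalization gives $\sum_j\sigma_j^2\le1$, so the costs add up to about $T^{1.5}$.

The update is nonlinear in the estimate, so our analysis needs the full law of the noise. We obtain it by rounding to a randomly shifted grid. This device is known as dithering [Sch64], and random shifts also underlie consistent and unbiased phase estimation [TS13, vACGN23]. We bound only its *expected* cost. In particular, we do not use Theorem C.3 of [GJLW23], in which an error was reported in [GJW24].

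**Monitoring All Actions.** Violations must be noticed even for actions that are not sampled. We track all cumulative payoffs over dyadic time intervals, as in the matrix-vector maintenance of [CJJS24]. For normalized games, this takes amortized quantum time $\widetilde O(\sqrt{m+n})$ per round.

## 2. Preliminaries

### 2.1. General Mathematical Notations

We write $[a]_+=\max\{a,0\}$, and $\mathbf 1$ for an all-ones vector. Inequalities between vectors, or between a vector and a scalar, hold coordinatewise. The notation $\widetilde O$ hides factors polylogarithmic in the dimension and the inverse accuracy. "With high probability" means that the failure probability is an inverse polynomial of our choice in these parameters.

### 2.2. Game Theory

By the minimax theorem, a game $\mathbf A$ has a value $\nu$ and strategies $x^*,y^*$ with $\mathbf A^\intercal x^*\le\nu$ and $\mathbf Ay^*\ge\nu$. The *total regret* of a sequence $(x_t,y_t)_{t\le T}$ is the sum of the two players' regrets. It equals $T$ times the gap of the average pair, so by convexity it is at most $\sum_t\operatorname{gap}(x_t,y_t)$.

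### 2.3. Quantum Computing

We use the oracle $|i,j,0\rangle\mapsto|i,j,A_{i,j}\rangle$ and its inverse. Following [BGJ+23, GJLW23], we allow quantum-read classical-write memory (QRAM). Queries, memory accesses, real arithmetic, uniform random numbers and rotations are exact and cost $\widetilde O(1)$ each. The query bounds do not depend on QRAM.

A random variable $Y=Y(\omega)$ is *accessible* if circuits of cost $\widetilde O(1)$ prepare $\sum_\omega\sqrt{\Pr[\omega]}\,|\omega\rangle$ and compute $Y(\omega)$. For a random vector, the second circuit need only compute one coordinate $Y_j(\omega)$ from $(j,\omega)$.

## 3. Solving Zero-Sum Games by Asynchronous Optimistic Updates

We first solve a self-dual linear program, to which games reduce (Appendix C).

**Definition 3.1 (Admissible instance).** A pair $(\mathbf M,q)$ is *admissible* if $\mathbf M\in\mathbb R^{d\times d}$ is skew-symmetric and normalized, $q\in[-1,1]^d$, and there is $z^*\ge0$ with
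$$\|z^*\|_1\le2,\qquad \mathbf Mz^*+q\le0,\qquad\langle q,z^*\rangle=0 .$$

Algorithm 1 maintains a cumulative play $Z$, a current play $z$, step sizes $w$, and forgiven amounts $b$. It accesses $\mathbf M$ through three subroutines.

- $\mathsf{Read}(j,\delta)$ returns $(\mathbf M(Z-Z^{(j)}))_j+\xi$. Here $Z^{(j)}$ is the value of $Z$ at the previous read of $j$, or $0$ if there was none. Given the past, $\xi$ is uniform on $[-\delta,\delta]$.
- $\mathsf{Load}(j)$ returns any $\hat V$ with $\hat V\le V_j\le2\hat V+1/T$, where $V_j:=\sum_iw_iM_{i,j}^2$.
- $\mathsf{Monitor}$ returns any $g$ with $\|g-\mathbf MZ\|_\infty\le1$.

---

**Algorithm 1** Asynchronous Optimistic Update

**Input:** $\mathbf M$, $q$, and the number of steps $T$.

**Parameters:** $N=d+T$, $\ \ell=\lceil\log_2N\rceil$, $\ K=4000\ell$, $\ \gamma=1/(120K)$.

Set $Z,z,s,b,v\gets0\in\mathbb R^d$ and $w\gets\mathbf 1/N$. For $t=1,\dots,T$:

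1. Set $Z\gets Z+\gamma z$.
2. Choose $j$ with probability $p_j:=60\gamma(w_j+v_j)$. With the remaining probability, go to Line 6.
3. Set $s_j\gets s_j+\mathsf{Read}(j,\delta_j)$, where $\delta_j:=1/\big(K\sqrt{N(w_j+v_j)}\big)$.
4. Let $z_j'=w_j[s_j+\gamma tq_j-b_j]_+$. Set $Z_j\gets Z_j+2\gamma(z_j'-z_j)/p_j$, then $z_j\gets z_j'$.
5. Set $v_j\gets\max\{v_j,\mathsf{Load}(j)\}$.
6. Let $g\gets\mathsf{Monitor}$. *Promote* every $i$ with $g_i+\gamma tq_i-b_i\ge9$ by setting $w_i\gets2w_i$ and $b_i\gets b_i+5$.
7. If $\|w\|_1>K$, stop and report failure.

**Return** $\hat z=Z/(\gamma T)$.

---

**Theorem 3.2.** *On an admissible instance, with probability at least $0.8$, Algorithm 1 returns $\hat z\ge0$ with*
$$\mathbf M\hat z+q\le O(\ell^2/T),\qquad\langle q,\hat z\rangle\ge-O(\ell^2/T).$$

The proof is in Appendix A. Only sampled coordinates of $\hat z$ can be nonzero, so its support has size at most $T$.

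## 4. Fast Estimation of Payoffs

The next two lemmas implement $\mathsf{Read}$ and $\mathsf{Monitor}$. Proofs for this section are in Appendix B.

**Lemma 4.1 (Estimation with uniform error).** *Let $Y\in[-1,1]$ be accessible, with unknown $\sigma^2=\mathbb E[Y^2]$, and let $\eta\in(0,1]$. In expected quantum time $\widetilde O(\sigma/\eta+1/\sqrt\eta)$, one can output a number that with high probability equals $\mathbb E[Y]+\xi$, where $\xi$ is uniform on $[-\eta,\eta]$.*

**Lemma 4.2 (Vector estimation).** *Let $Y\in\mathbb R^d$ be accessible, with $\|Y\|_2\le1$ always, and let $\eta\in(0,1]$. In quantum time $\widetilde O(\sqrt d/\eta)$, one can list the nonzero entries of a vector that with high probability is within $\eta$ of $\mathbb E[Y]$ in every coordinate.*

Combining them with Theorem 3.2 gives the following.

**Theorem 4.3.** *Let $(\mathbf M,q)$ be admissible. Suppose we have access to the entries of $q$ and a list of its $d_+$ positive coordinates. With probability at least $2/3$, one can find $\hat z\ge0$ with $\mathbf M\hat z+q\le\varepsilon$ and $\langle q,\hat z\rangle\ge-\varepsilon$, in quantum time $\widetilde O(\sqrt d/\varepsilon+1/\varepsilon^{1.5}+d_+)$ or in classical time $\widetilde O(d/\varepsilon)$.*

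## 5. Discussion

For games of bounded operator norm, the query complexity jumps from zero to polynomial at $\varepsilon\asymp1/\sqrt{\min\{m,n\}}$. Below this threshold, our bounds determine the classical query complexity at every accuracy, since $mn$ queries always suffice. They determine the quantum complexity down to $\varepsilon=1/\min\{m,n\}$, and they do not match for much smaller $\varepsilon$.

Two further questions remain. Can the quantum time bound be reached without QRAM? And can a single player achieve a comparable cost per round while also having low regret against an arbitrary opponent?

## Appendix A. Convergence of Algorithm 1

### A.1. Invariants

Let $\zeta_j$ be the sum of the noises in all reads of $j$ so far. Just after a read of $j$, we have $s_j=(\mathbf MZ)_j+\zeta_j$. Define
$$W=\|w\|_1,\qquad r=\mathbf MZ+\gamma tq-b,\qquad u=r+\zeta,$$
where $t$ starts at $0$ and is regarded as advancing in Line 1.

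Call a state *regular* if $W\le K$ and $\|\zeta\|_\infty\le1/2$. Let $\tau$ be the first step that ends in an irregular state, or $T$ if there is none. Every step $t\le\tau$ starts in a regular state. Note that $w_j,v_j,p_j,V_j$ never decrease, that $\delta_j\le1/K$ never increases, and that
$$p_j\delta_j^2=\frac1{2K^3N},\qquad b_j=5\log_2(Nw_j).\tag{1}$$

**Lemma A.1.** *The following hold in every step $t\le\tau$.*

1. *$\|v\|_1\le W$ throughout, and $\sum_jp_j\le1$ in Line 2.*
2. *$Z\ge0$ throughout.*
3. *$0\le z\le12w$, and each of Lines 1 and 4 changes $Z$ by at most $1/2$ in $\ell_1$ norm.*
4. *A coordinate $i$ about to be promoted has $7\le u_i\le12$. At the end of the step, $r<10$.*

*Proof.* We have $v_j\le V_j$, and $\sum_jV_j\le W$ because $\mathbf M$ is normalized. Hence $\sum_jp_j\le120\gamma W\le1$ in Line 2. This proves item 1.

For item 2, the quantity $Z_j-2\gamma z_j/p_j$ starts at $0$. Line 4 preserves it, and no other line decreases it, since $z\ge0$.

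We prove items 3 and 4 by induction. At the start of the step, $z\le12w$ and $r<10$. Line 1 changes $Z$ by at most $12\gamma K=0.1$. As $|M_{i,j}|,|q_i|\le1$, afterwards $r<10.5$. Throughout the step, $\|\zeta\|_\infty\le1/2+1/K\le1$, so $z_j'\le12w_j$. Line 4 therefore changes $Z_j$ by
$$\frac{|z_j'-z_j|}{30(w_j+v_j)}\le0.4,$$
and afterwards $r<11$.

In Line 6, a coordinate that is not promoted has $r_i<10$. A promoted coordinate has $8\le r_i<11$, and hence $7\le u_i\le12$. Its promotion leaves $r_i<6$. ∎

### A.2. The Potential

With $\xi_j$ uniform on $[-\delta_j,\delta_j]$, define
$$\psi_j=w_j\,\mathbb E_{\xi_j}[u_j+\xi_j]_+^2-z_ju_j+\frac{z_j^2}{2w_j},\qquad\Psi=\sum_j\psi_j,$$
$$\Phi=\Psi+W-\tfrac12\|v\|_1-\langle q,Z\rangle .$$
We use three properties of $\psi_j$.

- As a function of $u_j$, it is convex. Its derivative is $2w_j$-Lipschitz and equals $2\bar z_j-z_j$, where $\bar z_j:=w_j\mathbb E[u_j+\xi_j]_+$.
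- It is nondecreasing in $\delta_j$, because $[\cdot]_+^2$ is convex and $\xi_j$ is symmetric.
- It is nonnegative. Indeed, Jensen's inequality and $z_j\ge0$ give $\psi_j\ge w_j[u_j]_+^2-z_j[u_j]_++z_j^2/(2w_j)\ge0$.

**Lemma A.2.** *Given the past, each step $t\le\tau$ increases $\Phi$ by at most $1/T$ in expectation.*

*Proof.* Let $u$, $\bar z$ and $\psi_j$ take their values just after Line 1, which are determined by the past. Put $G=2\bar z-z$, the gradient of $\Psi$ in $u$ at that point.

*Line 1.* This line adds $\gamma(\mathbf Mz+q)$ to $u$. By convexity, it increases $\Psi$ by at most
$$\gamma\langle G,\mathbf Mz+q\rangle.\tag{2}$$

*Lines 2–5, the sampled coordinate.* Suppose $j$ is sampled and the read has noise $\xi$. Then $z_j'=w_j[u_j+\xi]_+$, which has mean $\bar z_j$. Let $a=2\gamma(z_j'-z_j)/p_j$ be the change in $Z_j$. Since $M_{j,j}=0$, the new value of $u_j$ is $u_j'=u_j+\xi$. Using $\mathbb E[\xi]=0$, $z_j\ge0$ and $u_j'\le z_j'/w_j$, we get
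$$\psi_j=\mathbb E\left[\frac{z_j'^2}{w_j}-z_ju_j'+\frac{z_j^2}{2w_j}\right]\ge\mathbb E\left[\frac{z_j'^2+(z_j'-z_j)^2}{2w_j}\right].$$
For the value $\psi_j'$ after Line 4, use $\mathbb E_{\xi_j}[u_j'+\xi_j]_+^2\le[u_j']_+^2+\delta_j^2$ and $z_j'u_j'=z_j'^2/w_j$. These give $\psi_j'\le z_j'^2/(2w_j)+w_j\delta_j^2$. Therefore
$$\mathbb E[\psi_j']-\psi_j\le w_j\delta_j^2-\frac{\mathbb E(z_j'-z_j)^2}{2w_j}.\tag{3}$$

*Lines 2–5, the other coordinates.* Each $u_i$ with $i\ne j$ changes by $aM_{i,j}$. By the Lipschitz bound, $\sum_{i\ne j}\psi_i$ increases by at most
$$a(\mathbf M^\intercal G)_j+a^2V_j.\tag{4}$$
Let $v_j'$ be the value after Line 5. Then $V_j\le2v_j'+1/T$. Since $|a|\le1/2$,
$$a^2V_j\le2v_ja^2+\frac{v_j'-v_j}2+\frac1{4T}.$$
The first term on the right satisfies
$$2v_ja^2=\frac{2v_j(z_j'-z_j)^2}{900(w_j+v_j)^2}\le\frac{(z_j'-z_j)^2}{2w_j},$$
so the negative term in (3) absorbs it. The second is cancelled by the change of $-\frac12\|v\|_1$ in $\Phi$. The decrease of $\delta_j$ in Line 5 does not increase $\Psi$.

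*The linear terms.* We have $p_j\mathbb E[a\mid j]=2\gamma(\bar z_j-z_j)$. Averaging the linear term of (4) over $j$ and adding (2) gives
$$\gamma\langle G,\mathbf Mz+q\rangle+2\gamma\langle G,\mathbf M(\bar z-z)\rangle=\gamma\langle G,\mathbf MG\rangle+\gamma\langle G,q\rangle=\gamma\langle G,q\rangle,$$
by skew-symmetry. The expected change of $Z$ in the step is $\gamma z+2\gamma(\bar z-z)=\gamma G$. So the term $-\langle q,Z\rangle$ in $\Phi$ cancels this contribution. By (1), Lines 1–5 increase $\Phi$ in expectation by at most
$$\sum_jp_jw_j\delta_j^2+\frac1{4T}\le\frac1T .$$

*Line 6.* Let $i$ be promoted, and let $u_i,z_i,w_i,\psi_i$ now denote the values just before. Then $u_i\in[7,12]$, and the old and new potentials satisfy
$$\psi_i\ge w_iu_i^2-z_iu_i+\frac{z_i^2}{2w_i},\qquad \psi_i^{\rm new}\le2w_i(u_i-5)^2+w_i-z_i(u_i-5)+\frac{z_i^2}{4w_i}.$$
Since $z_i^2/(4w_i)-5z_i\ge-25w_i$, we obtain
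$$\psi_i-\psi_i^{\rm new}\ge w_i\big(24-(u_i-10)^2\big)\ge15w_i .$$
The promotion increases $W$ by only $w_i$, so it decreases $\Phi$. ∎

### A.3. Proof of Theorem 3.2

Initially $\Psi\le1$ and $W\le1$. Lemma A.2 thus gives $\mathbb E[\Phi_\tau]\le3$.

Consider the state after step $\tau$. By $Z\ge0$, admissibility, Lemma A.1 and (1),
$$\langle q,Z\rangle\le\langle-\mathbf Mz^*,Z\rangle=\langle z^*,\mathbf MZ+\gamma\tau q\rangle=\langle z^*,r+b\rangle\le20+10\log_2(NW).$$
Also $\Phi_\tau\ge W/2-\langle q,Z\rangle$. Using $10\log_2W\le W/4+50$, we conclude that
$$\Phi_\tau+80\ell\ge W/4\ge0 .$$
By Markov's inequality, $\Phi_\tau+80\ell\le830\ell$ with probability at least $0.9$. In that case
$$W\le3320\ell<K,\qquad\langle q,Z\rangle\ge-\Phi_\tau\ge-750\ell .$$

It remains to control the noise. Freedman's inequality [Fre75] concerns a martingale started at $0$, with increments bounded by $R$ and total conditional variance at most $S$. It states that the absolute value ever reaches $\lambda$ with probability at most $2\exp\big(-\lambda^2/(2S+2R\lambda/3)\big)$.

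By (1), this applies to $\zeta_j$, stopped at $\tau$, with $R=1/K$ and $S=1/K^2$. So $\|\zeta\|_\infty$ exceeds $1/2$ with probability at most $2de^{-K/2}<0.1$.

Hence, with probability at least $0.8$, the bounds above hold and step $\tau$ ends in a regular state. Then $\tau=T$, the algorithm does not fail, and
$$\mathbf MZ+\gamma Tq=r+b\le10+5\log_2(NK)=O(\ell).$$
Dividing by $\gamma T=\Theta(T/\ell)$ proves the theorem. ∎

## Appendix B. Details and Proofs of Fast Estimation

### B.1. Useful Theorems

**Theorem B.1 ([BHMT02]).** *Suppose a circuit produces a marked outcome with probability $p$. With $O(k)$ uses of the circuit and its inverse, one obtains $\tilde p$ such that $|\tilde p-p|\le2\pi\sqrt p/k+\pi^2/k^2$ with probability at least $8/\pi^2$. If $p>0$, then $O(1/\sqrt p)$ expected uses give a sample conditioned on being marked. If $p$ is known, the latter bound holds in the worst case.*

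**Theorem B.2 ([Mon15]).** *Let $Y$ be accessible. Given $\bar\sigma$ with $\operatorname{Var}(Y)\le\bar\sigma^2$ and $0<\eta\le\bar\sigma$, one can estimate $\mathbb E[Y]$ within $\eta$, with probability at least $2/3$, in quantum time $\widetilde O(\bar\sigma/\eta)$.*

We amplify all estimates by taking medians. Only polynomially many are used, so we may analyze the process in which every incorrect estimate is replaced by a correct one. That process agrees with the real one with high probability.

**Lemma B.3.** *Let $Y$ be accessible and $\eta\in(0,1]$.*

1. *If $Y\in[0,1]$ has mean $p$, then time $\widetilde O(1/\sqrt\eta)$ suffices to find $\hat p\ge0$ with $\hat p\le p\le2\hat p+\eta$.*
2. *If $Y\in[-1,1]$ has unknown $\sigma^2=\mathbb E[Y^2]$, then time $\widetilde O(\sigma/\eta+1/\sqrt\eta)$ suffices to estimate $\mathbb E[Y]$ within $\eta$.*

*Proof.* For item 1, mark outcome $\omega$ with probability $Y(\omega)$. Apply Theorem B.1 with $k=\lceil11/\sqrt\eta\rceil$. Then
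$$|\tilde p-p|\le p/3+4\pi^2/k^2\le(p+\eta)/3,$$
so $\hat p=\frac34[\tilde p-\eta/3]_+$ works.

For item 2, apply item 1 to $Y^2$. Then use Theorem B.2 with $\bar\sigma^2=2\hat p+\eta$, which lies in $[\sigma^2,2\sigma^2+\eta]$. ∎

### B.2. Proof of Lemma 4.1

Let $\mu=\mathbb E[Y]$. Draw $\theta$ uniformly from $[0,2\eta)$. Our target is the point of the grid $\theta+2\eta\mathbb Z$ nearest to $\mu$. Its difference from $\mu$ is uniform on $[-\eta,\eta]$. The distance $D$ from $\mu$ to the nearest midpoint of two adjacent grid points is uniform on $[0,\eta]$.

In stage $k=1,2,\dots$, estimate $\mu$ within $2^{-k}\eta$ by Lemma B.3. Stop if the resulting confidence interval contains no midpoint, since the target is then determined. This happens whenever $D>2^{1-k}\eta$. Thus stage $k+1$ is reached with probability at most $2^{1-k}$.

Stage $k$ costs at most $2^k\cdot\widetilde O(\sigma/\eta+1/\sqrt\eta)$, so every stage has expected cost $\widetilde O(\sigma/\eta+1/\sqrt\eta)$. We give up after logarithmically many stages, which happens with inverse polynomial probability. ∎

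### B.3. Proof of Lemma 4.2

Let $J=\lceil\log_2(2/\eta)\rceil$. Replacing values of magnitude at most $2^{-J}$ by zero changes each mean by at most $\eta/2$. For each of the $J$ scales $\alpha=1,\frac12,\dots,2^{1-J}$, define
$$Y_j^\alpha=\begin{cases}Y_j/\alpha&\text{if }\alpha/2<|Y_j|\le\alpha,\\0&\text{otherwise.}\end{cases}$$
It suffices to estimate every $\mathbb E[Y_j^\alpha]$ within $\kappa:=\eta/(2J\alpha)\le1$.

Fix $\alpha$. Let $\rho_j=\Pr[Y_j^\alpha\ne0]$ and $P=\sum_j\rho_j$. Since $\|Y\|_2\le1$, we have $P\le4/\alpha^2$, and so
$$\sqrt{dP}/\kappa\le4J\sqrt d/\eta.\tag{5}$$
If $\rho_j\le\kappa$, then $0$ is a valid estimate. Call the other coordinates *heavy*.

*Finding the heavy coordinates.* For a uniform $j$ and an independent $\omega$, the event $Y_j^\alpha(\omega)\ne0$ has probability $P/d$. Lemma B.3 gives $\hat P$ with $\hat P\le P\le2\hat P+\kappa/2$, in time $\widetilde O(\sqrt{d/\kappa})\le\widetilde O(\sqrt d/\eta)$.

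If $\hat P<\kappa/4$, there is no heavy coordinate. Otherwise $\hat P\le P\le4\hat P$. By Theorem B.1, we can draw $j$ with probability $\rho_j/P$ in time $\widetilde O(\sqrt{d/P})$. After $\widetilde O(\hat P/\kappa)$ draws, the set $F$ of observed coordinates contains every heavy one with high probability. The draws cost $\widetilde O(\sqrt{dP}/\kappa)$ in total.

*Estimating their means.* Apply Lemma B.3 to each $j\in F$, noting that $\mathbb E[(Y_j^\alpha)^2]\le\rho_j$. We have
$$|F|\le\min\{d,\widetilde O(P/\kappa)\}\le\widetilde O\big(\sqrt{dP/\kappa}\big).$$
By Cauchy–Schwarz, the total cost is
$$\widetilde O\Big(\sum_{j\in F}\frac{\sqrt{\rho_j}}\kappa+\frac{|F|}{\sqrt\kappa}\Big)=\widetilde O\big(\sqrt{dP}/\kappa\big).$$
Summing over the scales and using (5) completes the proof. ∎

### B.4. A Classical Substitute

**Lemma B.4.** *Let $\mathbf B$ be normalized, with at most $d$ rows and columns, and let $f$ be a given vector. In expected classical time $\widetilde O(d(1+\|f\|_1/\eta))$, one can estimate $\mathbf Bf$ within $\eta$ in every coordinate, with high probability.*

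*Proof.* Round each $f_k$, independently and without bias, to one of the two adjacent multiples of $\beta$. The result $\tilde f$ has at most $\|f\|_1/\beta$ nonzero entries in expectation. Compute $\mathbf B\tilde f$ exactly. The rows have norm at most $1$, so Hoeffding's inequality gives
$$\Pr\big[|(\mathbf B(\tilde f-f))_j|>\eta\big]\le2e^{-2\eta^2/\beta^2}.$$
Take $\beta$ smaller than $\eta$ by a logarithmic factor. ∎

### B.5. Proof of Theorem 4.3

Run Algorithm 1 with $T=\widetilde O(1/\varepsilon)$ large enough for Theorem 3.2. We bound the expected cost of the steps $t\le\tau$, first in the quantum case.

**Data Structures.** Store $z$, $w$ and $v$ in QRAM as binary trees of partial sums. All leaves of a tree are initially equal, so $O(\log d)$ shared nodes represent it. An update copies one root-to-leaf path, which keeps all earlier versions available. The trees implement Line 2. By [GR02], they also prepare the distribution proportional to any version, coherently in the version number, in time $\widetilde O(1)$.

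We store $Z$ implicitly through its increments $\Delta_1,\Delta_2,\dots$, two per step. Each increment is either $\gamma$ times a version of $z$, or a vector with at most one nonzero entry. Each has $\ell_1$ norm at most $1/2$. At the end, $Z$ is recovered from the record of updates in time $\widetilde O(T)$.

For an interval $I$ of $h$ increments, choose $(i,k)$ with probability $|\Delta_i(k)|/h$, where $i\in I$. Let $Y^I$ be the $k$-th column of $\mathbf M$ times the sign of $\Delta_i(k)$. With the remaining probability, let $Y^I=0$. Then $Y^I$ is accessible, $\|Y^I\|_2\le1$, and
$$h\,\mathbb E[Y^I]=\mathbf M\sum_{i\in I}\Delta_i .$$

**Read.** Index the calls by $c$. Suppose call $c$ reads coordinate $j$ with parameter $\delta^{(c)}$, and covers an interval $I$ of $h_c$ increments. Put
$$S_c=h_c\,\mathbb E[(Y_j^I)^2]=\sum_{i\in I}\sum_k|\Delta_i(k)|M_{j,k}^2 .$$
Lemma 4.1 with $\eta=\delta^{(c)}/h_c$ implements the call. Its expected cost, given the past and $j$, is $\widetilde O\big(\sqrt{(S_c+1)h_c}/\delta^{(c)}\big)$.

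For each fixed $j$, the intervals are disjoint. Since $\sum_jM_{j,k}^2\le1$ and there are at most $T$ calls,
$$\sum_c(S_c+1)\le\sum_i\|\Delta_i\|_1+T\le2T .$$
Evaluating the nonincreasing $\delta_j$ at the start of step $\tau$, we also have
$$\sum_c\frac{h_c}{(\delta^{(c)})^2}\le2T\sum_j\delta_j^{-2}\le4TK^3N .$$
Both bounds hold on every run. By Cauchy–Schwarz, all reads together have expected cost $\widetilde O(T\sqrt N)$.

**Load.** The ratio $V_j/W$ is the mean of $M_{i,j}^2$ for $i$ drawn from $w/W$. Apply item 1 of Lemma B.3 with $\eta=1/(KT)$ and multiply by $W$. All calls together cost $\widetilde O(T^{1.5})$.

**Monitor.** Whenever a dyadic interval of $h$ steps ends, estimate its contribution to $\mathbf MZ$ within $1/(\ell+1)$ by Lemma 4.2. This costs $\widetilde O(h\sqrt d)$. Let $g$ be the sum of the estimates over the dyadic decomposition of $[1,t]$, which has at most $\ell+1$ parts. Each output list is added to $g$ at most once and subtracted at most once. The total cost, including these updates, is $\widetilde O(T\sqrt d)$.

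**Promotions.** While $g_i$ and $b_i$ are unchanged, the test in Line 6 is affine in $t$. We keep the next time at which it passes in a priority queue. A coordinate needs an entry only if $q_i>0$ or it has appeared in an output list. Each coordinate is promoted $O(\ell)$ times, since $w_i\le2K$. This costs $\widetilde O(d_++T\sqrt d)$.

The expected quantum time is therefore $\widetilde O(T\sqrt{d+T}+d_+)$.

**Classical Implementation.** Store every version of $Z$ explicitly. Compute $\mathsf{Read}$ and $\mathsf{Load}$ exactly from row $j$ in time $\widetilde O(d)$, adding the prescribed noise to $\mathsf{Read}$. In $\mathsf{Monitor}$, use Lemma B.4, at expected cost $\widetilde O(hd)$ for an interval of $h$ steps. The expected total is $\widetilde O(Td)$.

In both cases, stop the computation at ten times the bound on its expected cost. Choose the total failure probability of the subroutines below $0.01$. The success probability is then at least $0.8-0.1-0.01>2/3$. ∎

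## Appendix C. From Linear Programs to Games

### C.1. Proof of Theorem 1.1

It suffices to reach gap $5\varepsilon$. Replacing $\mathbf A$ by $-\mathbf A^\intercal$ if necessary, assume $m\ge n$. If $\varepsilon\ge2/\sqrt n$, output the uniform strategies. Otherwise proceed as follows.

**Moving the Value Away from Zero.** We construct a game $\mathbf B$ such that $\mathbf B/2$ is normalized and the value $\nu$ of $\mathbf B$ satisfies $\varepsilon\le|\nu|\le2$.

- If $\varepsilon\le1/\sqrt m$, try both matrices $\mathbf B=\mathbf A\pm\varepsilon\mathbf 1\mathbf 1^\intercal$. Both have the same gap function as $\mathbf A$, and at least one has $|\nu|\ge\varepsilon$.
- If $\varepsilon>1/\sqrt m$, append the row $-\varepsilon\mathbf 1^\intercal$ to $\mathbf A$, so that $\nu\le-\varepsilon$. To return to $\mathbf A$, spread the weight of this row uniformly over the original rows. Their average has entries at most $1/\sqrt m<\varepsilon$, so this adds at most $2\varepsilon$ to the gap.

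**The Admissible Instance.** Try every guess $\tilde\nu=\pm2^k\varepsilon$ with $k\ge0$ and $|\tilde\nu|\le2$, using only negative guesses in the second case. For some guess, $c:=\tilde\nu/\nu$ lies in $(1/2,1]$. Set
$$\mathbf M=\frac12\begin{pmatrix}0&-\mathbf B\\ \mathbf B^\intercal&0\end{pmatrix},\qquad q=\frac{\tilde\nu}2\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$
For this guess the instance is admissible, with $z^*=c\,(x^*,y^*)$ for optimal strategies $x^*,y^*$ of $\mathbf B$.

In the first case $d_+\le m\le\sqrt m/\varepsilon$. In the second, $d_+=n\le2\sqrt m/\varepsilon$. So Theorem 4.3 runs within the claimed time.

Apply it with accuracy $\eta/2$, where $\eta=\varepsilon/32$. Write the output as $(X,Y)$, with $\alpha=\|X\|_1$ and $\beta=\|Y\|_1$. On success,
$$\mathbf BY\ge\tilde\nu-\eta,\qquad\mathbf B^\intercal X\le\tilde\nu+\eta,\qquad\tilde\nu(\alpha-\beta)\ge-\eta .$$
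Pair the first inequality with $x^*$, pair the second with $y^*$, and divide the third by $c$. This gives
$$\nu\beta\ge\tilde\nu-\eta,\qquad\nu\alpha\le\tilde\nu+\eta,\qquad\nu\alpha\ge\nu\beta-2\eta .$$
Hence both $\nu\alpha$ and $\nu\beta$ are within $3\eta$ of $\tilde\nu$. In particular, $\alpha,\beta\ge c-3\eta/\varepsilon\ge1/4$. It follows that
$$\mathbf B^\intercal X/\alpha\le\nu+16\eta,\qquad\mathbf BY/\beta\ge\nu-16\eta .$$
So $(X/\alpha,Y/\beta)$ has gap at most $\varepsilon$ in $\mathbf B$.

**Selecting an Output.** Run each guess logarithmically many times, with the time cutoff of Theorem 4.3. Discard runs that do not give two probability vectors. Estimate the gap of each remaining pair within $\varepsilon$. Quantumly, apply Lemma 4.2 to a random row and a random column of $\mathbf B/2$, drawn from the two strategies. Classically, use Lemma B.4.

With high probability, the pair with the smallest estimate has gap at most $3\varepsilon$ in $\mathbf B$. It yields gap at most $5\varepsilon$ in $\mathbf A$. ∎

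### C.2. Proof of Corollary 1.2

Play any pair in round $1$. In rounds $2^k\le t<2^{k+1}$, for $k\ge1$, play a pair with gap at most $2^{-k}/k^2$. By Theorem 1.1, it can be computed during the preceding $2^{k-1}$ rounds in time $\widetilde O(\sqrt{m+n})$ per round. The total regret is at most $2+\sum_{k\ge1}k^{-2}<4$. ∎

## Appendix D. Lower Bounds

We use the adversary method in the following form.

**Theorem D.1 ([Amb02, Aar06]).** *Let $F$ be a Boolean-valued function, and consider a nonempty graph whose edges join inputs with different values of $F$. Let $\theta(U,e)$ be the fraction of neighbors of input $U$ that differ from it at position $e$. Computing $F$ with bounded error requires $\Omega(1/\theta_{\rm q})$ quantum queries and $\Omega(1/\theta_{\rm c})$ classical queries, where*
$$\theta_{\rm q}=\max\sqrt{\theta(U,e)\,\theta(U',e)},\qquad\theta_{\rm c}=\max\,\min\{\theta(U,e),\theta(U',e)\}.$$
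*Both maxima range over adjacent inputs $U,U'$ and positions $e$ at which they differ.*

*Proof of Theorem 1.3.* For a small constant $c\le1/8$, let
$$k=\big\lfloor\min\{1/(4\varepsilon),\,cn\}\big\rfloor,\qquad h=\lfloor(m-1)/2\rfloor .$$
For large $n$, the hypothesis on $\varepsilon$ gives $k\ge\sqrt n$.

Given an injection $\pi\colon[k]\to[2h]$, put $A_{\pi(j),j}=-1$ for $j\le k$, put $A_{m,j}=-1/\sqrt n$ for $j>k$, and let all other entries be $0$. The rows have disjoint supports and norm at most $1$, so $\|\mathbf A\|\le1$.

*An equilibrium reveals $\pi$.* Putting weight $1/(2k)$ on each row $\pi(j)$ and weight $1/2$ on row $m$ shows that $\nu\le-1/(2k)$. Any $\varepsilon$-approximate equilibrium $(x,y)$ therefore satisfies
$$-x_{\pi(j)}=(\mathbf A^\intercal x)_j\le\nu+\varepsilon\le-\frac1{4k}\qquad(j\le k).$$
At most $4k$ rows have weight $1/(4k)$ or more. Searching these rows in each of the first $k$ columns recovers $\pi$. This takes $4k^2$ classical queries, or $O(k^{1.5})$ quantum queries by exact amplitude amplification (Theorem B.1).

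*Recovering $\pi$ is hard.* Let $F$ be the parity of $|\{j:\pi(j)\le h\}|$. Join two injections if they differ at exactly one $j$, and their values there lie in different halves of $[2h]$. Every injection has at least $k(h-k)$ neighbors.

If two adjacent matrices differ at position $e$, then one has $-1$ there and the other has $0$. At most $h$ neighbors of the first differ from it at $e$, and exactly one neighbor of the second does. Thus
$$\theta_{\rm q}\le\frac{\sqrt h}{k(h-k)},\qquad\theta_{\rm c}\le\frac1{k(h-k)} .$$
So computing $F$ requires $\Omega(k\sqrt m)$ quantum queries and $\Omega(km)$ classical queries, with constants independent of $c$.

Since $k\le cm$, the search above costs only $O(\sqrt c\,k\sqrt m)$ quantum queries or $4ckm$ classical queries. For small enough $c$, this is at most half of the corresponding lower bound. The remaining queries must be spent on finding the equilibrium. Since $k=\Theta(\min\{n,1/\varepsilon\})$, the theorem follows. ∎
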